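# A Short Proof of the Convergence Rates for Higher-Order Hypergraph Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weihs, Bertozzi and Thorpe proved convergence rates for regression with the Higher-Order Hypergraph Learning (HOHL) regularizer, a sum of powers of graph Laplacians at several length-scales. We give a short, self-contained proof of their theorem in a stronger form. The noise is controlled by a one-line trace estimate, which shows that the regularizer has few small eigenvalues. No continuum problem enters the argument. We also give a direct proof of their second theorem, on the consistency of spectral truncation, under the hypotheses that its original proof uses.

**Keywords.** Hypergraph learning, graph Laplacians, nonparametric regression, convergence rates, spectral truncation.

## 1 Introduction

Laplacian regularization denoises labels by penalizing their variation along the edges of a graph. HOHL [11] extends this idea to hypergraphs and imposes a different order of smoothness at each scale of interaction. On a point cloud, its regularizer is a matrix $\mathcal L_n=\sum_k\lambda_k\Delta_k^{p_k}$, where the graph Laplacians $\Delta_k$ have different length-scales and need not commute.

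The main theorem of Weihs, Bertozzi and Thorpe [12, Section 3.4.1] bounds the error of the resulting estimator. Its proof approximates $(I+\tau\mathcal L_n)^{-1}$ by a diagonal matrix and expands each $\Delta_k^{p_k}$ into non-commuting products. It then passes through the minimizer of a continuum problem. That step requires regularity estimates, a quantitative consistency theorem for powers of the graph Laplacian, and a bound on a Wasserstein distance.

In this paper, we show that all of these steps can be omitted. For a target $g$ and noise $\xi$, the error is exactly
$$
(I+\tau\mathcal L_n)^{-1}\xi-\tau(I+\tau\mathcal L_n)^{-1}\mathcal L_n g .
$$
The second term is $O(\tau)$ as soon as $\mathcal L_ng$ is bounded. The first is small as soon as $\mathcal L_n$ has few small eigenvalues. Adding positive semi-definite matrices can only raise eigenvalues, so it suffices to count them for one Laplacian. The count needs only upper and lower bounds on the degrees.

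### 1.1 Contributions

1. **An elementary proof of the rates.** Section 4.1 proves the main theorem of [12] from scalar concentration inequalities, Taylor's formula and the min–max principle.
2. **A stronger statement.** Our bound holds for each scale separately and for all $\tau>0$ at once, with a smaller failure probability.
3. **A direct proof for truncated HOHL.** Section 4.2 proves consistency without using convergence of eigenpairs or any earlier $\Gamma$-convergence theorem. It is not needed for the rates.

### 1.2 Related works

The proof of the rates in [12] follows García Trillos, Murray and Thorpe [5], who treat a single power of a single Laplacian. Our Lemma 4.3 is a maximum-norm version of [5, Proposition 2.9], and the comparison with a non-local Laplacian is their idea. We include a complete proof. We do not need their consistency result [5, Theorem 2.8], on which [12] relies.

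Green, Balakrishnan and Tibshirani [8, 9] decompose the error on the graph itself and estimate it through eigenvalues, for estimators built from one Laplacian. We adopt that viewpoint. Their eigenvalue estimate is a discrete Weyl law [8, Lemma 2], which builds on discrete-to-continuum spectral comparisons. Our observation is that the classical Hilbert–Schmidt count of eigenvalues already gives the rates of [5, 12], and that it passes at once to sums of powers.

Variational limits for one Laplacian and for its powers are established in [7, 4], and for untruncated HOHL in [11]. Section 4.2 borrows three devices: transport from a slightly perturbed density [3], compactness of non-local energies through translations [1], and the projection of a smooth competitor onto the low modes [12].

## 2 Background

We record here the standard tools that the proofs use.

### 2.1 Concentration and eigenvalues

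Let $Z_1,\dots,Z_N$ be independent, with $N\le n$, $|Z_j|\le b$ and $\mathbb EZ_j^2\le b$. Bernstein's inequality [10, Theorem 2.8.4] gives
$$
\mathbb P\Big(\Big|\frac1n\sum_{j}(Z_j-\mathbb EZ_j)\Big|>t\Big)\le 2e^{-nt^2/(4b)},\qquad 0<t\le1. \tag{1}
$$
If $\xi_1,\xi_2,\dots$ are i.i.d., centered and sub-Gaussian, then there is $\kappa>0$ such that, for all $t>0$ and all nonzero $a\in\mathbb R^n$ [10, Sections 2.5–2.6],
$$
\mathbb E e^{\xi_1^2/\kappa^2}\le2,\qquad \mathbb P\Big(\Big|\sum_ja_j\xi_j\Big|>t\Big)\le2e^{-t^2/(\kappa^2|a|^2)} . \tag{2}
$$
For symmetric matrices, $B\succeq B'$ means that $B-B'$ is positive semi-definite. By the min–max principle, the $i$-th smallest eigenvalue of $B$ is then at least that of $B'$.

### 2.2 The $\mathrm{TL}^2$ topology

This subsection concerns only the truncated energies. The space $\mathrm{TL}^2$ [6] consists of pairs $(\nu,v)$, with $\nu$ a probability measure and $v\in L^2(\nu)$. The squared distance between $(\nu,v)$ and $(\nu',v')$ is
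$$
\inf_\pi\int |x-y|^2+|v(x)-v'(y)|^2\,d\pi(x,y),
$$
where $\pi$ ranges over the couplings of $\nu$ and $\nu'$.

We also use the Kolmogorov–Riesz theorem [2, Theorem 4.26]. A bounded subset of $L^2$ of the torus is precompact if $\|w(\cdot+z)-w\|_{L^2}\to0$ as $z\to0$, uniformly over its elements $w$.

## 3 Main results

### 3.1 HOHL

Let $\Omega_n=\{x_1,\dots,x_n\}\subset\Omega$, with $n\geq2$ and empirical measure $\mu_n$. Write $\langle v,w\rangle_n=\frac1n\sum_iv(x_i)w(x_i)$, with norm $\|\cdot\|_n$. Functions on $\Omega$ are restricted to $\Omega_n$ without change of notation.

For a kernel $\eta$ and a length-scale $\varepsilon$, put
$$
K_\varepsilon(x,y)=\varepsilon^{-d}\eta(|x-y|/\varepsilon),\qquad \sigma_\eta=\frac1d\int_{\mathbb R^d}\eta(|h|)|h|^2\,dh .
$$
Let $W_{ij}=K_\varepsilon(x_i,x_j)/n$ for $i\ne j$ and $W_{ii}=0$. Let $D$ be diagonal with $D_{ii}=\sum_jW_{ij}$. The graph Laplacian is the positive semi-definite matrix
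$$
\Delta_{n,\varepsilon}=\frac{2}{\sigma_\eta\varepsilon^2}(D-W).
$$
Fix weights $\lambda_1,\dots,\lambda_q>0$ and powers $0<p_1\le\dots\le p_q$. For length-scales $\varepsilon_1\ge\dots\ge\varepsilon_q>0$, which may depend on $n$, set
$$
\Delta_k=\Delta_{n,\varepsilon_k},\qquad \mathcal L_n=\sum_{k=1}^q\lambda_k\Delta_k^{p_k},\qquad \mathcal E_n(v)=\langle v,\mathcal L_nv\rangle_n .
$$
Rescaling the Laplacians by a constant only changes the $\lambda_k$. We denote by $(\beta_{n,i},\psi_{n,i})_{i=1}^n$ the eigenpairs of $\mathcal L_n$, in non-decreasing order and orthonormal for $\langle\cdot,\cdot\rangle_n$.

**Fully supervised problem.** Given labels $y_i=g(x_i)+\xi_i$ and $\tau>0$, the estimator $u_{n,\tau}$ is the minimizer of $\|v-y\|_n^2+\tau\mathcal E_n(v)$.

**Truncated problem.** Given $R_n\le n$ and a continuous $\Psi:\mathrm{TL}^2\to\mathbb R$, one minimizes $\mathcal E_n(v)+\Psi(\mu_n,v)$ over $V_n=\operatorname{span}\{\psi_{n,1},\dots,\psi_{n,R_n}\}$.

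### 3.2 Assumptions

- **(S)** $\Omega=\mathbb R^d/\mathbb Z^d$, and $|x-y|$ is the distance on this torus.
- **(M)** $\mu$ is a probability measure on $\Omega$ with a strictly positive density $\rho\in C^\infty(\Omega)$.
- **(D)** The points $x_i$ are i.i.d. with law $\mu$.
- **(W)** $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, and $\eta(r_0)>0=\eta(r_1)$ for some $0<r_0<r_1$.
- **(N)** $g\in C^\infty(\Omega)$, and the $\xi_i$ are i.i.d., centered, sub-Gaussian and independent of the points.

Both kernel assumptions of [12] imply (W). Assumption (N) is the noise model of [12], where independence from the points is implicit. We may take $r_1\ge1$, and we set $\varepsilon_0=1/(4r_1)$.

### 3.3 Main results

#### 3.3.1 Fully supervised problem

**Theorem 3.1 (Rates).** *Assume (S), (M), (D), (W) and (N). Let the $p_k$ be integers and let $\alpha>1$. There are $C,c>0$, independent of $n$ and of the length-scales, such that the following holds whenever $\varepsilon_1\le\varepsilon_0$. With probability at least*
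$$
1-Cn^{-\alpha}-Cn\,e^{-cn\varepsilon_q^{d+4p_q-2}},
$$
*we have, for every $\tau>0$ and every $1\le k\le q$,*
$$
\|u_{n,\tau}-g\|_n\le C\left[\Big(\frac{\log n}{n\varepsilon_k^d}\Big)^{1/2}+\frac{\varepsilon_k^{2p_k}}{\tau}+\tau\right]. \tag{3}
$$

The theorem of [12, Section 3.4.1] assumes in addition that $\tau<\tau_0$ and $\varepsilon_q\ge C(\log n/n)^{1/d}$. It asserts that
$$
\|u_{n,\tau}-g\|_n\le C\left[\sum_{k=1}^q\lambda_k\frac{\varepsilon_1^{2p_1}}{\varepsilon_k^{2p_k}}\Big(\frac{\log n}{n\varepsilon_k^d}\Big)^{1/2}+\frac{\varepsilon_1^{2p_1}}{\tau}+\tau\Big(1+\sum_{k=1}^q\lambda_k\varepsilon_k\Big)\right] \tag{4}
$$
with probability at least $1-Cn^{-\alpha}-Cne^{-cn\varepsilon_q^{d+4p_q}}$. This follows from the case $k=1$ of (3). Indeed, the first summand in (4) is $\lambda_1(\log n/(n\varepsilon_1^d))^{1/2}$, all terms are non-negative, and $\varepsilon_q\le1$.

**Remark 3.2 (Choice of parameters).** Take $k=q$, $\tau=\varepsilon_q^{p_q}$ and $\varepsilon_q=(M\log n/n)^{1/(d+4p_q-2)}$ with $M$ large. Then (3) gives an error of at most $C(\log n/n)^{p_q/(d+4p_q-2)}$ with probability at least $1-Cn^{-\alpha}$, whatever the coarser scales are. In contrast, the bracket in (4) is never below $\varepsilon_1^{p_1}$. We do not claim that this rate is optimal.

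#### 3.3.2 Truncated energies

Let $\Delta_\rho f=-\rho^{-1}\operatorname{div}(\rho^2\nabla f)$. This elliptic operator has smooth eigenfunctions $\psi_i$, with eigenvalues $\beta_i\geq 0$, which form an orthonormal basis of $L^2(\mu)$. Define
$$
\mathcal E(v)=\sum_{k=1}^q\lambda_k\sum_{i=1}^\infty\beta_i^{p_k}\langle v,\psi_i\rangle_{L^2(\mu)}^2 .
$$

**Theorem 3.3 (Consistency of truncation).** *Assume (S), (M), (D) and (W), and let the $p_k>0$ be real. Suppose that $\varepsilon_1\to0$, $n\varepsilon_q^{d+4p_q}/\log n\to\infty$ and $R_n\to\infty$. Almost surely, the following holds. If $u_n$ are minimizers of the truncated problems and*
$$
\sup_n\|u_n\|_n<\infty,\qquad \inf_n\Psi(\mu_n,u_n)>-\infty, \tag{5}
$$
*then a subsequence of $(\mu_n,u_n)$ converges in $\mathrm{TL}^2$ to $(\mu,u)$, where $u$ minimizes $\mathcal E+\Psi(\mu,\cdot)$ over $L^2(\mu)$.*

**Remark 3.4 (On the hypotheses).** The statement in [12, Section 3.4.2] omits $\varepsilon_1\to0$ and (5), but its proof uses them. For $\Psi(\nu,v)=\int|v-y|^2d\nu$ with $y$ Lipschitz, (5) follows by comparing $u_n$ with $0$.

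In general, (5) cannot be dropped. Take $\Psi(\nu,v)=e^{-m}+d_W(\nu,\mu)\,m^2$, where $m=\int v\,d\nu$ and $d_W$ is the 2-Wasserstein distance. Once the graphs are connected, the truncated problem has a unique minimizer, which is a constant. The continuum problem has infimum $0$ and no minimizer.

## 4 Proofs

Constants $C,c>0$ may change from line to line. They never depend on $n$, on $\tau$ or on the length-scales.

### 4.1 Fully supervised problem

The three lemmas below concern a single length-scale $\varepsilon\le\varepsilon_0$.

**Lemma 4.1 (Local averages).** *Let $0<t\le1$, and let $F$ be a deterministic measurable function with $|F(x,y)|\le1$ for $|x-y|\le r_1\varepsilon$. With probability at least $1-2ne^{-cn\varepsilon^dt^2}$,*
$$
\max_i\Big|\sum_jW_{ij}F(x_i,x_j)-\frac{n-1}{n}\int K_\varepsilon(x_i,y)F(x_i,y)\,d\mu(y)\Big|\le t .
$$
*In particular, there is a constant $c_0>0$ such that, with probability at least $1-2ne^{-cn\varepsilon^d}$,*
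$$
c_0\le D_{ii}\le C\quad\text{for all } i. \tag{6}
$$

*Proof.* We have $K_\varepsilon\le\eta(0)\varepsilon^{-d}$ and $c\le\int K_\varepsilon(x,y)\,d\mu(y)\le C$. Conditionally on $x_i$, apply (1) to $Z_j=K_\varepsilon(x_i,x_j)F(x_i,x_j)$, $j\ne i$, with $b=C\varepsilon^{-d}$. Then take a union bound over $i$. For (6), choose $F=1$ and a small constant $t$. ∎

**Lemma 4.2 (Few small eigenvalues).** *If (6) holds, then $\Delta_{n,\varepsilon}$ has at most $C\varepsilon^{-d}$ eigenvalues below $c\varepsilon^{-2}$.*

*Proof.* We have
$$
\operatorname{tr}W^2=\sum_{i,j}W_{ij}^2\le\frac{\eta(0)}{n\varepsilon^d}\sum_iD_{ii}\le C\varepsilon^{-d}.
$$
Hence at most $C\varepsilon^{-d}$ eigenvalues of $W$ exceed $c_0/2$. Since $D-W\succeq c_0I-W$, at most that many eigenvalues of $D-W$ lie below $c_0/2$. ∎

**Lemma 4.3 (Powers applied to a smooth function).** *Let $f\in C^\infty(\Omega)$ and let $p\ge1$ be an integer. With probability at least $1-Cne^{-cn\varepsilon^{d+4p-2}}$, we have $\max_i|\Delta_{n,\varepsilon}^pf(x_i)|\le C$. Here the constants may depend on $f$ and $p$.*

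*Proof.* Put $G(x,z)=(f(x)-f(x+z))\rho(x+z)$, and define a deterministic operator $A$ by
$$
\begin{aligned}
Af(x)&=\frac{n-1}{n}\,\frac{2}{\sigma_\eta\varepsilon^2}\int K_\varepsilon(x,y)\big(f(x)-f(y)\big)\,d\mu(y)\\
&=\frac{n-1}{n\sigma_\eta}\int_{\mathbb R^d}\eta(|h|)\,\frac{G(x,\varepsilon h)+G(x,-\varepsilon h)}{\varepsilon^2}\,dh .
\end{aligned} \tag{7}
$$
Since $G(\cdot,0)\equiv0$, the last fraction is a second difference quotient in $z$, and it remains one after differentiation in $x$. Taylor's formula therefore gives $\|Af\|_{C^m}\le C_m\|f\|_{C^{m+2}}$ for every $m\geq 0$ and every smooth $f$. Thus the functions $f_j=A^jf$, $0\le j\le p$, satisfy $\|f_j\|_{C^1}\le C$.

For $0\le j<p$, apply Lemma 4.1 with $F(x,y)=(f_j(x)-f_j(y))/(C\varepsilon)$ and $t=\varepsilon^{2p-1}$. With the stated probability, (6) holds and
$$
\max_{\Omega_n}|\Delta_{n,\varepsilon}f_j-f_{j+1}|\le C\varepsilon^{2p-2},\qquad 0\le j<p .
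$$
By (6), $\Delta_{n,\varepsilon}$ increases the maximum norm by a factor of at most $C\varepsilon^{-2}$. Every term on the right of the telescoping identity
$$
\Delta_{n,\varepsilon}^pf=f_p+\sum_{j=0}^{p-1}\Delta_{n,\varepsilon}^{p-1-j}\big(\Delta_{n,\varepsilon}f_j-f_{j+1}\big)
$$
is therefore bounded by $C$ on $\Omega_n$. ∎

**Proof of Theorem 3.1.** Apply the lemmas at each of the $q$ scales. Outside an event of probability at most $Cne^{-cn\varepsilon_q^{d+4p_q-2}}$, the bound (6) holds at every scale and $\|\mathcal L_ng\|_n\le C$.

We have $\mathcal L_n\succeq\lambda_k\Delta_k^{p_k}$, and the eigenvalues of $\Delta_k^{p_k}$ are the $p_k$-th powers of those of $\Delta_k$. Lemma 4.2 thus gives integers $m_k\le C\varepsilon_k^{-d}$ such that
$$
\beta_{n,i}\ge c\,\varepsilon_k^{-2p_k}\qquad\text{for all } m_k<i\le n. \tag{8}
$$

Now condition on the points. Each $\langle\xi,\psi_{n,i}\rangle_n$ has the form $\sum_ja_j\xi_j$ with $|a|^2=1/n$. By (2), we have
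$$
\max_i\langle\xi,\psi_{n,i}\rangle_n^2\le(\alpha+1)\kappa^2\,\frac{\log n}{n},\qquad \|\xi\|_n^2\le2\kappa^2 \tag{9}
$$
outside an event of probability at most $2n^{-\alpha}+2^ne^{-2n}\le Cn^{-\alpha}$. The first estimate is a union bound, and the second is Markov's inequality for $\exp(\sum_j\xi_j^2/\kappa^2)$. None of the events above involves $\tau$.

Let $S=(I+\tau\mathcal L_n)^{-1}$. The first-order condition for the minimizer reads $u_{n,\tau}=S(g+\xi)$, so
$$
u_{n,\tau}-g=S\xi-\tau S\mathcal L_ng .
$$
Since $S$ is a contraction, the last term has norm at most $C\tau$. For the first term, split the following sum at $m_k$ and use (8) and (9):
$$
\|S\xi\|_n^2=\sum_{i=1}^n\frac{\langle\xi,\psi_{n,i}\rangle_n^2}{(1+\tau\beta_{n,i})^2}
\le Cm_k\frac{\log n}{n}+C\frac{\varepsilon_k^{4p_k}}{\tau^2}\|\xi\|_n^2
\le C\Big(\frac{\log n}{n\varepsilon_k^d}+\frac{\varepsilon_k^{4p_k}}{\tau^2}\Big).
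$$
This proves (3). ∎

### 4.2 Truncated energies

We now work under the hypotheses of Theorem 3.3. We first fix an event of probability one, after which the argument is deterministic.

#### 4.2.1 Extension to the torus

By Lemma 4.3 and the Borel–Cantelli lemma, almost surely
$$
\sup_n\|\Delta_k^{\lfloor p_k\rfloor}\psi_i\|_n<\infty\qquad\text{for all } i \text{ and all } k \text{ with } p_k\ge1. \tag{10}
$$

Partition $\Omega$ into cubes $Q$ of side $\ell_n=1/\lceil\varepsilon_q^{-1-4p_q/d}\rceil$. Then $\ell_n/\varepsilon_q\to0$ and $n\ell_n^d/\log n\to\infty$. Apply (1) to $Z_j=\mathbf 1_Q(x_j)/\mu(Q)$, with $b=1/\mu(Q)$. A union bound and the Borel–Cantelli lemma give, almost surely,
$$
\max_Q|\mu_n(Q)/\mu(Q)-1|\to0 .
$$
The density $\rho_n$, defined as $\rho\,\mu_n(Q)/\mu(Q)$ on each $Q$, therefore converges uniformly to $\rho$. After discarding finitely many $n$, we may assume that
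$$
\rho/2\le\rho_n\le2\rho,\qquad \varepsilon_1\le\varepsilon_0,\qquad \delta_n:=2\sqrt d\,\ell_n/\varepsilon_q\le r_0/2 .
$$

Split each $Q$ into $n\mu_n(Q)$ sets of equal $\mu$-measure, one for each sample point in $Q$. Let $T_n$ map each set to its point, and write $\hat v=v\circ T_n$. Then $|T_nx-x|\le\sqrt d\,\ell_n$, and $T_n$ pushes $\rho_n\,dx$ forward to $\mu_n$. In particular, $\langle v,w\rangle_n=\int\hat v\hat w\rho_n\,dx$.

If $\hat v_n\to v$ in $L^2$, then
$$
\langle v_n,f\rangle_n\to\langle v,f\rangle_{L^2(\mu)}\ \text{ for continuous } f,\qquad (\mu_n,v_n)\to(\mu,v)\ \text{ in }\mathrm{TL}^2 . \tag{11}
$$
The first claim is immediate. For the second, couple the mass $\min(\rho,\rho_n)\,dx$ through $x\mapsto(T_nx,x)$ and the rest arbitrarily. The cost of the first part tends to zero, and the rest costs at most $C\|\rho_n-\rho\|_\infty(1+\|\hat v_n\|_{L^2}^2+\|v\|_{L^2}^2)$.

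#### 4.2.2 Estimates at a single scale

Put $N_k(v)=\langle v,(I+\Delta_k)v\rangle_n^{1/2}$.

**Lemma 4.4 (Translations and weak consistency).** *Fix $k$ and $f\in C^\infty(\Omega)$. For all $v:\Omega_n\to\mathbb R$ and $z\in\mathbb R^d$,*
$$
\|\hat v(\cdot+z)-\hat v\|_{L^2}\le C(|z|+\varepsilon_k)N_k(v), \tag{12}
$$
$$
|\langle\Delta_kf-\Delta_\rho f,v\rangle_n|\le o(1)\,N_k(v), \tag{13}
$$
*where $o(1)\to0$ as $n\to\infty$, independently of $v$.*

*Proof.* Write $\varepsilon=\varepsilon_k$ and $\partial_hw(x)=(w(x+\varepsilon h)-w(x))/\varepsilon$. Symmetry of the weights gives
$$
\langle\Delta_kw,v\rangle_n=\frac1{\sigma_\eta}\int_{|h|\le2r_1}\int_\Omega b_n\,\partial_h\hat w\,\partial_h\hat v\,dx\,dh, \tag{14}
$$
where
$$
b_n(x,h)=\eta\big(|T_n(x+\varepsilon h)-T_nx|/\varepsilon\big)\,\rho_n(x)\,\rho_n(x+\varepsilon h).
$$
The argument of $\eta$ differs from $|h|$ by at most $\delta_n$. In particular, $b_n\ge c$ for $|h|\le r_0/2$.

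The function $\omega(h)=\|\partial_h\hat v\|_{L^2}$ is subadditive, and (14) gives $\int_{|h|\le r_0/2}\omega^2\le CN_k(v)^2$. For $|h|\le r_0/4$, averaging $\omega(h)\le\omega(h')+\omega(h-h')$ over $|h'|\le r_0/4$ yields $\omega(h)\le CN_k(v)$. By subadditivity, $\omega(h)\le C(1+|h|)N_k(v)$ for all $h$. This is (12).

Next, let $A$ be as in (7). The same symmetrization shows that $\frac n{n-1}\langle Af,\hat v\rangle_{L^2(\mu)}$ is the right side of (14) for $w=f$, with $b_n\partial_h\hat f$ replaced by $\eta(|h|)\rho(x)\rho(x+\varepsilon h)\partial_hf$.

Both of these factors are uniformly bounded. Both converge almost everywhere to $\eta(|h|)\rho(x)^2\nabla f(x)\cdot h$, because $\|\hat f-f\|_\infty=o(\varepsilon)$ and $\eta$ has at most countably many discontinuities. Their difference therefore tends to zero in $L^2(dx\,dh)$. The Cauchy–Schwarz inequality and the bound on $\omega$ give
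$$
\Big|\langle\Delta_kf,v\rangle_n-\tfrac n{n-1}\langle Af,\hat v\rangle_{L^2(\mu)}\Big|\le o(1)N_k(v).
$$
Finally, Taylor's formula in (7) shows that $Af$ converges uniformly to
$$
\sum_{j=1}^d\partial_{z_j}^2G(\cdot,0)=-\rho\operatorname{div}\nabla f-2\nabla\rho\cdot\nabla f=\Delta_\rho f .
$$
Hence $\frac n{n-1}\rho Af-\rho_n\,(\Delta_\rho f)\circ T_n\to0$ uniformly, and (13) follows. ∎

**Lemma 4.5 (Approximate eigenvectors).** *For all $i$ and $k$, we have $\|\Delta_k^{p_k/2}\psi_i-\beta_i^{p_k/2}\psi_i\|_n\to0$.*

*Proof.* Write $p,\beta,\psi$ for $p_k,\beta_i,\psi_i$. Let $\nu_n$ be the spectral measure defined by $\int\varphi\,d\nu_n=\langle\psi,\varphi(\Delta_k)\psi\rangle_n$. Its total mass is bounded. For $v=(I+\Delta_k)^{-1}(\Delta_k-\beta)\psi$, we have
$$
\langle\Delta_k\psi-\Delta_\rho\psi,v\rangle_n=N_k(v)^2=\int\frac{(t-\beta)^2}{1+t}\,d\nu_n(t).
$$
By (13), this quantity tends to zero.

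Moreover, $\sup_n\int t^s\,d\nu_n<\infty$ for some $s>p$. If $p\ge1$, take $s=2\lfloor p\rfloor$ and use (10). If $p<1$, take $s=1$ and use $t\le C+C(t-\beta)^2/(1+t)$.

For every $\delta>0$ there is $C_\delta$ such that
$$
(t^{p/2}-\beta^{p/2})^2\le\delta(1+t^s)+C_\delta\frac{(t-\beta)^2}{1+t},\qquad t\ge0 .
$$
Indeed, the first term suffices near $\beta$ and near infinity, and the second suffices on the remaining compact set. Integrate against $\nu_n$, let $n\to\infty$, and then let $\delta\to0$. ∎

#### 4.2.3 Convergence of minimizers

**Lemma 4.6 (Compactness).** *For every $M$, the set $\mathcal K_M=\bigcup_n\{\hat v:\|v\|_n^2+\mathcal E_n(v)\le M\}$ is precompact in $L^2$. Moreover, $\beta_{n,R_n}\to\infty$.*

*Proof.* Let $\hat v\in\mathcal K_M$ and $\Lambda\ge1$. Write $v=v'+v''$, where $v'$ is the projection onto the eigenvectors of $\Delta_1$ with eigenvalue at most $\Lambda$. Then $N_1(v')^2\le2\Lambda M$ and $\|v''\|_n^2\le M/(\lambda_1\Lambda^{p_1})$. By (12),
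$$
\|\hat v(\cdot+z)-\hat v\|_{L^2}\le C\sqrt M\big((|z|+\varepsilon_1)\Lambda^{1/2}+\Lambda^{-p_1/2}\big).
$$
The right side is arbitrarily small if we take first $\Lambda$ large, and then $n$ large and $|z|$ small. The finitely many remaining $n$ contribute a bounded subset of a finite-dimensional space, on which translations are uniformly continuous. The Kolmogorov–Riesz theorem applies.

If $\beta_{n,R_n}\le M-1$, then $\mathcal K_M$ contains the functions $\hat\psi_{n,1},\dots,\hat\psi_{n,R_n}$, whose mutual distances are at least $c$. Since $\mathcal K_M$ is precompact and $R_n\to\infty$, this can happen for only finitely many $n$. ∎

**Proof of Theorem 3.3.** Let $f$ be a finite linear combination of the $\psi_i$. Since $\mathcal E_n(f)=\sum_k\lambda_k\|\Delta_k^{p_k/2}f\|_n^2$, Lemma 4.5 gives $\mathcal E_n(f)\to\mathcal E(f)$. Let $f_n$ be the orthogonal projection of $f$ onto $V_n$. Using Lemma 4.6, we have
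$$
\mathcal E_n(f_n)\le\mathcal E_n(f),\qquad\|f-f_n\|_n^2\le\mathcal E_n(f)/\beta_{n,R_n}\to0 .
$$
Thus $\hat f_n\to f$ in $L^2$. Minimality of $u_n$, continuity of $\Psi$ and (11) yield
$$
\limsup_n\big(\mathcal E_n(u_n)+\Psi(\mu_n,u_n)\big)\le\mathcal E(f)+\Psi(\mu,f). \tag{15}
$$

By (5) and (15), $\|u_n\|_n^2+\mathcal E_n(u_n)$ is bounded. Lemma 4.6 gives a subsequence along which $\hat u_n\to u$ in $L^2$, and hence $(\mu_n,u_n)\to(\mu,u)$ in $\mathrm{TL}^2$. We work along this subsequence.

Fix $k$ and $J$, and put $\varphi=\sum_{i\le J}\beta_i^{p_k/2}\langle u,\psi_i\rangle_{L^2(\mu)}\psi_i$. By Lemma 4.5 and (11),
$$
\|\Delta_k^{p_k/2}u_n\|_n^2\ge2\langle u_n,\Delta_k^{p_k/2}\varphi\rangle_n-\|\varphi\|_n^2\longrightarrow\sum_{i\le J}\beta_i^{p_k}\langle u,\psi_i\rangle_{L^2(\mu)}^2 .
$$
Letting $J\to\infty$ and summing over $k$ with weights $\lambda_k$ gives $\liminf_n\mathcal E_n(u_n)\ge\mathcal E(u)$. Together with (15), this shows that
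$$
\mathcal E(u)+\Psi(\mu,u)\le\mathcal E(f)+\Psi(\mu,f).
$$
Finally, given $v\in L^2(\mu)$, let $f$ run through the partial sums of its expansion in the $\psi_i$. Then $\mathcal E(f)\le\mathcal E(v)$ and $\Psi(\mu,f)\to\Psi(\mu,v)$. Hence $u$ is a minimizer. ∎

## 5 Conclusion

The rates for HOHL follow from two facts about a single graph Laplacian. Its powers are bounded on a fixed smooth function, and all but $O(\varepsilon^{-d})$ of its eigenvalues are of order $\varepsilon^{-2}$. The scales interact only through the triangle inequality and the relation $\mathcal L_n\succeq\lambda_k\Delta_k^{p_k}$. Truncation can also be treated one scale at a time, because the only spectral information needed about the sum is that $\beta_{n,R_n}\to\infty$.
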